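# CLOSED EFFICIENT FRONTIERS OF LINEAR FRACTIONAL VECTOR OPTIMIZATION PROBLEMS ON COMPACT CONVEX SETS ARE LOCALLY CONNECTED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with linear fractional criteria, a compact convex constraint set, and an arbitrary closed convex pointed solid ordering cone. The efficient solution set of such a problem can have infinitely many connected components. We prove that this never happens when the set is closed, and that the efficient frontier is then locally connected. More generally, the frontier is locally connected wherever it is locally compact. For two criteria, a sharp bound on the number of components of a closed efficient solution set is found. Examples show that closedness cannot be omitted and that local connectedness cannot be improved to local contractibility.

**Keywords.** Connected component; Efficient frontier; Linear fractional function; Local connectedness; Ordering cone.

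## 1. Introduction

The topology of the solution sets of *linear fractional vector optimization problems* has mostly been studied for the componentwise order. For compact constraint sets, connectedness of the weakly efficient solution set is due to Choo and Atkins [1] and Warburton [2], and that of the efficient solution set to Benoist [3] and Yen and Phuong [4]. Bicriteria frontiers over polytopes were described in [5, 6]. Related connectedness and contractibility theorems were obtained by Naccache [7], Luc [8], Helbig [9], Benoist [10] and, recently, Hieu [11]. They rest on convexity, or generalized convexity, with respect to the ordering cone. When the data are semialgebraic, finiteness of the number of components follows instead from real algebraic geometry; see [12].

Huong and Yen [13] proposed to combine linear fractional criteria with a general ordering cone and a general convex constraint set. Neither of these approaches covers their model, because the sublevel sets defined by the cone need not be convex and the data need not be semialgebraic. Their own connectedness theorems assume that the cone is the nonnegative orthant or that all criteria are affine. Without such an assumption, there can be infinitely many components (Example 3.1 below).

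In that example, some limits of efficient solutions are not efficient. This suggests a question which seems not to have been raised: *how disconnected can the efficient solution set be if it is closed?* Closedness holds, for instance, when every weakly efficient solution is efficient, a familiar hypothesis in stability theory [14, Chapter 4]. For compact convex constraint sets and all the ordering cones of [13], we obtain:

- Two structure theorems, by which a closed efficient solution set has finitely many components and a locally connected image (Theorems 3.1 and 3.2, Corollary 3.1);

- Two conditions under which closedness implies connectedness, and a sharp bound on the number of components of a closed efficient solution set for two criteria (Theorems 4.1 and 4.2).

For the nonnegative orthant, local connectedness of the frontier can be deduced by applying [3] to sublevel sets. For general cones, the structure theorems cannot follow from generalized convexity of the individual criteria, since they fail for continuous strictly monotone criteria of one variable (Example 3.3).

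Our tools are a version of the increment formula [13, Lemma 2.1], conical penalties in the spirit of Ekeland [15], and a rescaling of the first-order optimality condition at a point where components accumulate. The constructions use a standard device from the comparison theory of weighted means [16].

Section 2 collects auxiliary facts. The structure theorems are proved in Section 3, and components are counted in Section 4. Section 5 lists what remains open.

## 2. Preliminaries

Norms of vectors are Euclidean, and $\bar B(\xi,\delta)$ is the closed ball with center $\xi$ and radius $\delta>0$. Throughout, $\Delta\subset\mathbb R^n$ is nonempty, **compact**, and convex, and $K\subset\mathbb R^m$ is a closed convex cone with $K\cap(-K)=\{0\}$ and $\operatorname{int}K\ne\emptyset$. Let $f=(f_1,\dots,f_m)$ with $f_i=p_i/q_i$, where $p_i,q_i$ are affine and $q_i>0$ on $\Delta$. We study the problem
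$$\min\nolimits_K\{f(x):x\in\Delta\}.\tag{2.1}$$

**Definition 2.1.** Put $Y=f(\Delta)$. A point $x\in\Delta$ is *efficient* if $Y\cap(f(x)-K)=\{f(x)\}$, and *weakly efficient* if $Y\cap(f(x)-\operatorname{int}K)=\emptyset$. These points form the sets $E$ and $E^w$. The set $M=f(E)$ is the *efficient frontier*.

The set $E^w$ is always closed. The dual cone $K^*=\{\xi:\langle\xi,v\rangle\ge0\ \forall v\in K\}$ is pointed and solid [13, Lemma 2.2], and $K^{**}=K$. Clearly,
$$\bar B(\xi,\delta)\subset K^*\ \Longrightarrow\ \langle\xi,v\rangle\ge\delta\|v\|\quad\forall v\in K.\tag{2.2}$$
If $\xi\in\operatorname{int}K^*$ and $y\in Y$, then any minimizer of $\langle\xi,\cdot\rangle$ on $Y\cap(y-K)$ belongs to $M$. Hence
$$Y\subset M+K.\tag{2.3}$$
A function $\psi:\mathbb R^m\to\mathbb R$ is *$K$-increasing* if $\psi(y+v)\ge\psi(y)$ for all $y\in\mathbb R^m$ and $v\in K$.

**Definition 2.2.** An *island* of a metric space $Z$ is a nonempty subset that is compact and open in $Z$.

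Finite unions and nonempty differences of islands are islands. A compact space has finitely many islands exactly when it has finitely many components. In that case, $N$ components give $2^N-1$ islands.

For $x,z\in\Delta$, define
$$D(x,z)=\operatorname{diag}\Big(\frac{q_1(z)}{q_1(x)},\dots,\frac{q_m(z)}{q_m(x)}\Big).$$
This matrix depends continuously on $(x,z)$, and $D(x,x)$ is the identity matrix $I$.

**Lemma 2.1.** *If $x,z\in\Delta$, $t\in[0,1]$, and $x_t=(1-t)x+tz$, then*
$$f(x_t)-f(x)=tD(x_t,z)\big(f(z)-f(x)\big).\tag{2.4}$$

*Proof.* Since $p_i$ is affine, $q_i(x_t)f_i(x_t)=(1-t)q_i(x)f_i(x)+tq_i(z)f_i(z)$. Subtract $q_i(x_t)f_i(x)$ and divide by $q_i(x_t)=(1-t)q_i(x)+tq_i(z)$. □

**Lemma 2.2.** *The set $E$ is closed if and only if $M$ is closed. The map $f$ induces a bijection between the islands of $E$ and those of $M$.*

*Proof.* We have $E=\{x\in\Delta:f(x)\in M\}$. As $\Delta$ is compact, this gives the first assertion and shows that the preimage of an island of $M$ is an island of $E$.

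Let $C$ be an island of $E$. The fibers of $f$ in $\Delta$ are convex, so $C$ is a union of fibers. The set $f(C)$ is compact. Suppose that points $f(x^k)\in M\setminus f(C)$ converge to a point of $f(C)$. Then the points $x^k\in E\setminus C$ have a cluster point in $C$, which is impossible. Thus $f(C)$ is open in $M$. □

**Lemma 2.3.** *Let $\psi$ be $K$-increasing, and let $y=f(x)$ be a local minimizer of $\psi$ on $M$. If $\psi$ is differentiable at $y$, then*
$$\big\langle\nabla\psi(y),D(x,z)(f(z)-y)\big\rangle\ge0\quad\forall z\in\Delta.\tag{2.5}$$

*Proof.* We first note that
$$y^k\in Y,\quad y^k\to y\in M,\quad e^k\in M\cap(y^k-K)\quad\Longrightarrow\quad e^k\to y.\tag{2.6}$$
Indeed, every cluster point of $(e^k)$ lies in $Y\cap(y-K)=\{y\}$.

For any sequence $y^k\to y$ in $Y$, such points $e^k$ exist by (2.3), and $\psi(y^k)\ge\psi(e^k)\ge\psi(y)$ for large $k$. So $y$ is a local minimizer of $\psi$ on $Y$. By (2.4), the left-hand side of (2.5) is the right derivative of $t\mapsto\psi(f(x_t))$ at $0$. □

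The last lemma is needed only for constructing examples; compare [16].

**Lemma 2.4.** *Let $J$ be an interval, and let $\ell:J\to\mathbb R$ and $r,\lambda:J\to(0,\infty)$ satisfy*
$$\ell(s)-\ell(t)\le\lambda(t)r(s)(s-t)\quad\forall s,t\in J.\tag{2.7}$$
*Then, for finitely many points $s_k\in J$ and weights $\gamma_k\ge0$ with sum $1$,*
$$\sum_k\gamma_k\ell(s_k)\le\ell(\bar t),\qquad\text{where}\quad\bar t=\frac{\sum_k\gamma_kr(s_k)s_k}{\sum_k\gamma_kr(s_k)}.$$

*Proof.* Write (2.7) for $(s,t)=(s_k,\bar t)$, multiply by $\gamma_k$, and sum over $k$. □

## 3. Local Connectedness of the Efficient Frontier

Suppose that $0\in Y$. We call $(u,x)$ a *tangent pair*, generated by a sequence $(x^j)\subset\Delta$, if
$$x^j\to x,\qquad f(x)=0,\qquad f(x^j)\ne0,\qquad \frac{f(x^j)}{\|f(x^j)\|}\to u.$$
We record $x$ together with the direction $u$ because the denominators may vary on the fiber of $f$ over $0$.

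**Lemma 3.1.** *Let $(x^j)$ generate a tangent pair $(u,x)$. Suppose that $\eta^j\to\eta$ and*
$$\big\langle\eta^j,D(x^j,z)(f(z)-f(x^j))\big\rangle\ge0\quad\forall z\in\Delta,\ \forall j.\tag{3.1}$$
*Then, for every tangent pair $(u',x')$ and every $s\ge0$,*
$$\big\langle\eta,D(x,x')(su'-u)\big\rangle\ge0.\tag{3.2}$$
*In particular, $\langle\eta,u\rangle=0$.*

*Proof.* Let $(z^k)$ generate $(u',x')$. Fix $k$ and set
$$t_j=s\frac{\|f(x^j)\|}{\|f(z^k)\|},\qquad w^j=(1-t_j)x'+t_jz^k.$$
Since $t_j\to0$, we have $w^j\in\Delta$ for large $j$, and $w^j\to x'$. By (2.4) and $f(x')=0$,
$$\frac{f(w^j)}{\|f(x^j)\|}=sD(w^j,z^k)\frac{f(z^k)}{\|f(z^k)\|}.$$
Take $z=w^j$ in (3.1), divide by $\|f(x^j)\|$, and let $j\to\infty$. This gives
$$\Big\langle\eta,\ D(x,x')\Big(sD(x',z^k)\frac{f(z^k)}{\|f(z^k)\|}-u\Big)\Big\rangle\ge0.$$
Letting $k\to\infty$ proves (3.2). For the last assertion, take $(u',x')=(u,x)$ with $s=0$ and $s=2$. □

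Both structure theorems will be deduced from the next result.

**Proposition 3.1.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be a $C^1$ function whose gradients lie in a compact subset of $\operatorname{int}K^*$. Write $M_\beta=\{y\in M:\varphi(y)\le\beta\}$, and let $\alpha<\beta$. Then every family of pairwise disjoint islands of $M_\beta$, each of which meets $M_\alpha$, is finite.*

*Proof.* Suppose that $C_1,C_2,\dots$ is an infinite family of this kind. Choose $\delta>0$ such that $\bar B(\nabla\varphi(y),3\delta)\subset K^*$ for all $y$. By (2.2), the function $\varphi+h$ is $K$-increasing whenever $h$ is $3\delta$-Lipschitz.

The set
$$L=\bigcap_{k\ge1}\overline{\bigcup_{j\ge k}C_j}$$
is a compact subset of $Y$ containing a point at which $\varphi\le\alpha$. Let $\bar y$ minimize $\varphi$ on $L$. Subtracting $\bar y$ from $f$ does not change the denominators, so after a translation we may assume that $\bar y=0$. Passing to a subsequence, we also arrange that $0\notin C_j$ and $\operatorname{dist}(0,C_j)\to0$. Put $\xi=\nabla\varphi(0)$.

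STEP 1: *Penalized minimizers.* Let $h$ be a sublinear $3\delta$-Lipschitz function that is positive and $C^1$ on $\mathbb R^m\setminus\{0\}$. Let $y^j=f(x^j)$ minimize $\varphi+h$ on $C_j$. Since $\operatorname{dist}(0,C_j)\to0$,
$$\limsup_{j\to\infty}\,(\varphi+h)(y^j)\le\varphi(0).$$
A cluster point $y$ of $(y^j)$ lies in $L$, so $\varphi(y)\ge\varphi(0)$ and therefore $h(y)\le0$. It follows that $y^j\to0$.

For large $j$ we have $\varphi(y^j)<\beta$, so $C_j$ is a neighborhood of $y^j$ in $M$. By Lemma 2.3, inequality (3.1) then holds with $\eta^j=\nabla(\varphi+h)(y^j)$. A subsequence of $(x^j)$ generates a tangent pair $(u,x)$. Along it, $\eta^j\to\eta:=\xi+\nabla h(u)$, because $\nabla h$ is homogeneous of degree zero. Euler's identity and Lemma 3.1 yield
$$\langle\xi,u\rangle+h(u)=\langle\eta,u\rangle=0\tag{3.3}$$
and
$$\big\langle\eta,D(x,x')(u'-u)\big\rangle\ge0\quad\text{for every tangent pair }(u',x').\tag{3.4}$$

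STEP 2: *A first penalty selects a direction.* Apply Step 1 to $h_0(y)=\delta\|y\|$, and keep only the resulting subsequence of $(C_j)$. The minimizers $y_0^j$ satisfy $y_0^j/\|y_0^j\|\to u_0$, and (3.3) reads
$$\langle\xi,u_0\rangle+\delta=0.\tag{3.5}$$

STEP 3: *A second penalty favors this direction.* Let $P$ be the orthogonal projection onto $u_0^\perp$. For $0<\theta\le\frac12$, define
$$g_\theta(y)=\sqrt{\|Py\|^2+\theta^2\langle u_0,y\rangle^2}-2\theta\langle u_0,y\rangle,\qquad h_\theta=h_0+\delta g_\theta.$$
The function $g_\theta$ is sublinear, $2$-Lipschitz, and $C^1$ off the origin. Moreover, $g_\theta(y)\ge-\theta\|y\|$ and $g_\theta(u_0)=-\theta$. Hence Step 1 applies to $h_\theta$. It provides minimizers $y_\theta^j$ and, along a subsequence depending on $\theta$, a tangent pair $(u_\theta,x_\theta)$. The vector $\eta_\theta=\xi+\nabla h_\theta(u_\theta)$ has norm at most $\|\xi\|+3\delta$.

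On $C_j$, the point $y_0^j$ minimizes $\varphi+h_0$, while $y_\theta^j$ minimizes $\varphi+h_0+\delta g_\theta$. Adding the two minimality inequalities gives
$$g_\theta(y_\theta^j)\le g_\theta(y_0^j).$$
The right-hand side is negative for large $j$, so $g_\theta(u_\theta)\le0$. Consequently $\langle u_0,u_\theta\rangle>0$ and $\|Pu_\theta\|\le\sqrt3\,\theta\langle u_0,u_\theta\rangle$. The angle between the unit vectors $u_0$ and $u_\theta$ is thus at most $\sqrt3\,\theta$, and
$$\|u_0-u_\theta\|\le2\theta.\tag{3.6}$$
Sublinearity gives $\langle\nabla h_\theta(u_\theta),u_0\rangle\le h_\theta(u_0)=\delta-\delta\theta$. Together with (3.3) and (3.5), this implies
$$\langle\eta_\theta,u_0-u_\theta\rangle=\langle\eta_\theta,u_0\rangle\le-\delta\theta.\tag{3.7}$$

STEP 4: *Comparison of the denominators.* By compactness, there are $\theta_k\to0$ such that $x_{\theta_k}$ converges to some $x_*\in\Delta$. For fixed $\theta$, use (3.4) with $(u',x')=(u_{\theta_k},x_{\theta_k})$ and let $k\to\infty$. In view of (3.6),
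$$\big\langle\eta_\theta,D(x_\theta,x_*)(u_0-u_\theta)\big\rangle\ge0.$$
Subtracting (3.7) and using (3.6) again, we get
$$\delta\theta\le\big\langle\eta_\theta,(D(x_\theta,x_*)-I)(u_0-u_\theta)\big\rangle\le2\theta(\|\xi\|+3\delta)\,\|D(x_\theta,x_*)-I\|.$$
Divide by $\theta$ and take $\theta=\theta_k\to0$. The result is $\delta\le0$, a contradiction. □

**Theorem 3.1.** ***(Finiteness of the Number of Islands)*** *The sets $E$ and $M$ have only finitely many islands.*

*Proof.* By Lemma 2.2, it suffices to treat $M$. Suppose that $M$ has infinitely many islands. We show that infinitely many of them are pairwise disjoint.

If there is no largest island, take the successive differences of a strictly increasing sequence of islands. Otherwise, split the largest island into two disjoint islands. One of them still contains infinitely many islands. Set the other aside and repeat.

In both cases we contradict Proposition 3.1, applied with $\varphi=\langle\xi,\cdot\rangle$, $\xi\in\operatorname{int}K^*$, and $\max_Y\varphi\le\alpha<\beta$. □

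**Theorem 3.2.** ***(Local Connectedness of the Frontier)*** *The set of points of $M$ that have a compact neighborhood in $M$ is locally connected.*

*Proof.* This set is open in $M$. So it is enough to show that each of its points has arbitrarily small connected neighborhoods in $M$; see [17, Section 27]. Translate the point to $0$, and let $U$ be an open ball centered at $0$, so small that $M\cap\bar U$ is compact.

Since $0\in M$, no point $y\in Y\setminus U$ belongs to $-K$. As $\operatorname{int}K^*$ is dense in $K^*$, each such $y$ satisfies $\langle\xi,y\rangle>0$ for some $\xi\in\operatorname{int}K^*$. By compactness and rescaling, there are $\xi^1,\dots,\xi^p\in\operatorname{int}K^*$, with $p\ge1$, such that
$$\max_l\langle\xi^l,y\rangle>\beta:=1+\ln p\quad\forall y\in Y\setminus U.$$
Put $\varphi(y)=\ln\sum_l\exp\langle\xi^l,y\rangle$. Its gradients lie in the convex hull of the $\xi^l$, and $\varphi(0)=\beta-1$. The set $M_\beta$ is contained in $U$ and is a compact neighborhood of $0$ in $M$.

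Let $\Gamma$ be the component of $0$ in $M_\beta$, and suppose that $\Gamma$ is not a neighborhood of $0$. Put $\alpha=\beta-\frac12$. We construct disjoint islands $C_1,C_2,\dots$ of $M_\beta$ that meet $M_\alpha$ and omit $0$.

Given $C_1,\dots,C_{j-1}$, choose $y\in M_\alpha\setminus\Gamma$ so near $0$ that it lies in none of them. In a compact metric space, the component of a point is the intersection of its open-and-closed neighborhoods [18, Theorem 6.1.23]. Hence some island $C$ of $M_\beta$ contains $y$ and omits $0$. Set $C_j=C\setminus(C_1\cup\dots\cup C_{j-1})$. The sequence so obtained contradicts Proposition 3.1. □

**Corollary 3.1.** *Suppose that $E$ is closed, as is the case if $E=E^w$. Then $M$ is compact and locally connected, $E$ and $M$ have the same finite number of components, and each component of $M$ is pathwise connected.*

*Proof.* Combine Lemma 2.2 with Theorems 3.1 and 3.2. The last assertion holds because every compact, connected, locally connected metric space is pathwise connected [17, Theorem 31.2]. □

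**Remark 3.1.** The local conclusion cannot be transferred from $M$ to $E$. Take $K=\mathbb R^2_+$ and $f(x)=(x_1,x_2)$, and let $\Delta$ be the closed convex hull of the curve $(-t,t^2,\sin(1/t))$, $0<t\le1$. Then $E$ is the closure of this curve, which is neither locally connected nor pathwise connected.

For $\rho>1$, we write
$$L_1(y)=y_1+y_2,\qquad L_2(y)=\rho y_1+y_2,\qquad K_\rho=\{v\in\mathbb R^2:L_1(v)\ge0,\ L_2(v)\ge0\}.$$
We also fix the $C^2$ function $w(s)=cs^5\sin^2(\pi/s)$ on $[0,1]$, where $w(0)=0$ and $c>0$ is so small that $|w'|<\frac14$ and $|w''|<\frac14$.

**Example 3.1.** *Closedness cannot be omitted.* Let $K=K_2$, $f(x)=(-1/x_1,x_2)$, and
$$\Delta=\{x\in\mathbb R^2:1\le x_1\le2,\ \ 1/x_1-w(x_1-1)\le x_2\le2\}.$$
This set is convex by the bound on $w''$. Since $(0,1)\in\operatorname{int}K$, the set $E^w$ lies on its lower boundary. At the boundary point with $x_1=1+s$,
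$$L_1(f(x))=-w(s),\qquad L_2(f(x))=-w(s)-\frac1{1+s}.$$
The second expression increases strictly with $s$. So the point is efficient exactly when $w(s)>w(s')$ for all $s'\in[0,s)$, and weakly efficient exactly when $w(s)\ge w(s')$ for all such $s'$.

The values $s=1/k$ give no weakly efficient points. On the other hand, $s=0$ and the first maximizer of $w$ on each interval $[0,1/k]$ give efficient points. Hence both $E$ and $E^w$ have infinitely many components, and $M$ is not locally connected at $f(1,1)$.

**Example 3.2.** *A closed frontier need not be locally contractible, even if $E=E^w$.* For $(s,t)\in[0,1]\times[-1,1]$, put
$$G(s,t)=\tfrac12\big||t|-w(s)\big|+\tfrac1{16}s^2.$$
Let $r(t)=1$ for $t\le0$ and $r(t)=3$ for $t>0$. Let $\Delta\subset\mathbb R^4$ be the closed convex hull of the points $\big(s,\,r(t)t,\,G(s,t)-t,\,r(t)\big)$, and take
$$f(x)=(x_1,x_2/x_4,x_3),\qquad K=\{v\in\mathbb R^3:v_2+v_3\ge\tfrac14(|v_1|+|v_2|)\}.$$

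The function $G(s,t)-t$ is the maximum of three functions $a(s)-\ell(t)$, where $(a,\ell)$ equals
$$\Big(\frac{s^2}{16}-\frac w2,\ \frac t2\Big),\qquad\Big(\frac{s^2}{16}-\frac w2,\ \frac{3t}2\Big),\qquad\Big(\frac{s^2}{16}+\frac w2,\ \frac{r(t)t}2\Big).$$
Each $a$ is convex. Each $\ell$ is continuous and satisfies (2.7), with $\lambda=1/(2r)$, $3/(2r)$, and $1/2$, respectively. By Jensen's inequality, Lemma 2.4, and continuity, $Y$ lies on or above the graph of $G(s,t)-t$. It also contains that graph. As $(0,0,1)\in\operatorname{int}K$, only points of the graph need to be compared.

The graph point over $(s,t)$ minus the one over $(s',t')$ lies in $K$ exactly when
$$G(s,t)-G(s',t')\ge\tfrac14(|s-s'|+|t-t'|).$$
If $|t|\ne w(s)$, this holds strictly for $s'=s$ and the value $t'=\pm w(s)$ nearest to $t$. If $|t|=w(s)$, the left-hand side is at most $\frac18|s-s'|$, so the inequality forces $(s',t')=(s,t)$.

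Therefore $E=E^w$, and $M$ is homeomorphic to $\{(s,t):|t|=w(s)\}$. This is a chain of infinitely many circles shrinking to a point. Each circle is a retract of the chain, so $M$ is not locally contractible.

**Example 3.3.** *Monotonicity of the criteria along segments is not enough.* Let $\Delta=[0,1]$ and $K=K_2$. On $(\frac1{k+1},\frac1k)$, put $\tau=2$ for odd $k$ and $\tau=1$ for even $k$. The criteria $t$ and $-\int_0^t\tau$ are continuous and strictly monotone, but the second is not linear fractional. A point fails to be efficient exactly when $\tau=1$ immediately to its left or $\tau=2$ immediately to its right. The efficient set is thus $\{0,1,\frac13,\frac15,\dots\}$, which is closed and has infinitely many components.

## 4. Number of Components of the Efficient Solution Set

We measure the disagreement among the denominators by
$$\kappa=\max_{x,z\in\Delta}\ \max_{i,l}\ \frac{q_i(z)q_l(x)}{q_i(x)q_l(z)}.$$
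This is the largest condition number of the matrices $D(x,z)$. We call $K$ *lexicographic* if, after permuting the coordinates and changing some of their signs, the first nonzero coordinate of each $v\in K\setminus\{0\}$ is positive. Every cone contained in an orthant has this property.

**Theorem 4.1.** ***(Conditions under which Closedness Implies Connectedness)*** *Assume one of the following:*

(a) *$K$ is lexicographic;*

(b) *$\bar B(\xi,\delta)\subset K^*$ for some unit vector $\xi$, and $\kappa<1+2\delta$.*

*Then $E$ has at most one island. In particular, $E$ is connected if it is closed.*

*Proof.* It suffices to find a point $\bar y=f(z)$ that belongs to every island of $M$. Indeed, a suitable difference of two distinct islands would be an island omitting $\bar y$.

(a) Let $\bar y$ be the lexicographic minimum of $Y$. Let $y=f(x)$ be the lexicographic minimum of an island $C$, and suppose that $y\ne\bar y$. By (2.4), the point $f((1-t)x+tz)$ is lexicographically smaller than $y$ for $0<t\le1$. By (2.3) and (2.6), for small $t$ it belongs to $e+K$ for some $e\in C$. Then $e$ is lexicographically smaller than $y$, a contradiction.

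(b) Let $\bar y$ minimize $\langle\xi,\cdot\rangle$ on $Y$, and suppose that an island $C$ omits $\bar y$. By (2.2), the function $\langle\xi,\cdot\rangle+\delta\|\cdot-\bar y\|$ is $K$-increasing. Let $y=f(x)$ minimize it on $C$, and put $u=(y-\bar y)/\|y-\bar y\|$. Lemma 2.3 gives $\langle\xi+\delta u,Du\rangle\le0$ for every positive multiple $D$ of $D(x,z)$. This multiple can be chosen so that
$$\|D-I\|\le\frac{\kappa-1}{\kappa+1}<\frac\delta{1+\delta}.$$
Since $\langle\xi,u\rangle\ge0$, we obtain $\langle\xi+\delta u,Du\rangle\ge\delta-(1+\delta)\|D-I\|>0$, a contradiction. □

Now let $m=2$. If $K^*$ contains a nonzero vector of a coordinate axis, then $K$ lies in a coordinate half-plane. Being pointed, $K$ is then lexicographic, and Theorem 4.1 applies. Otherwise $K^*\setminus\{0\}$ lies in an open quadrant, and we define
$$\rho=\frac{\max|\xi_1/\xi_2|}{\min|\xi_1/\xi_2|}\in(1,\infty),$$
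where both extrema are taken over $K^*\setminus\{0\}$.

**Theorem 4.2.** ***(Sharp Bound for Two Criteria)*** *Let $m=2$, and suppose that $K$ is not lexicographic.*

(a) *If $E$ is closed, then its number $N$ of components satisfies*
$$N\le\max\Big\{1,\ \frac{2\ln\kappa}{\ln\rho}\Big\}.$$(b) *For every integer $N\ge2$ and every $\kappa_0>\rho^{N/2}$, there is a problem (2.1) with this cone, $n=3$, and $\kappa<\kappa_0$, for which $E$ is closed and has exactly $N$ components.*

*Proof.* Multiplying the numerators by nonzero constants and transforming $K$ accordingly, we may assume that $K=K_\rho$.

(a) Suppose that $N\ge2$. For $y_1<y_1'$, put $\sigma(y,y')=(y_2-y_2')/(y_1'-y_1)$. Distinct points of $M$ are incomparable. Hence $M$ is the graph of a function of $y_1$, along which $L_1$ decreases strictly and $L_2$ increases strictly. Equivalently, $1<\sigma<\rho$ on pairs of points of $M$.

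By Corollary 3.1, $M$ consists of $N$ arcs or points. Number them from left to right, and let $a^j,b^j$ be the left and right ends of the $j$-th one. For $j<N$, define $c^j\in\mathbb R^2$ by
$$L_1(c^j)=L_1(b^j),\qquad L_2(c^j)=L_2(a^{j+1}).$$
Then $b_1^j<c_1^j<a_1^{j+1}$, $\sigma(b^j,c^j)=1$, and $\sigma(c^j,a^{j+1})=\rho$. Every $y\in M$ satisfies $L_1(y)\ge L_1(c^j)$ or $L_2(y)\ge L_2(c^j)$. So, by (2.3), no point of $Y$ lies vertically below $c^j$.

Take points $e^j=f(x^j)\in\{a^j,b^j\}$, to be specified below, and put $r_j=q_1(x^j)/q_2(x^j)$. At some point $(1-t)x^j+tx^{j+1}$ with $0<t<1$, we have $f_1=c_1^j$, and hence $f_2\ge c_2^j$. In other words,
$$\begin{aligned}(1-t)q_1(x^j)(c_1^j-e_1^j)&=tq_1(x^{j+1})(e_1^{j+1}-c_1^j),\\(1-t)q_2(x^j)(e_2^j-c_2^j)&\ge tq_2(x^{j+1})(c_2^j-e_2^{j+1}).\end{aligned}$$
Dividing the second relation by the first gives
$$\frac{r_{j+1}}{r_j}\ge\frac{\sigma(c^j,e^{j+1})}{\sigma(e^j,c^j)}.\tag{4.1}$$

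Choose $e^1=b^1$ and $e^N=a^N$. For $1<j<N$, we can choose $e^j$ so that
$$\frac{\sigma(c^{j-1},e^j)}{\sigma(e^j,c^j)}\ge\sqrt\rho.\tag{4.2}$$
Indeed, if $a^j=b^j$, this ratio equals $\rho$. Otherwise put $\sigma_j=\sigma(a^j,b^j)$. The ratio is at least $\rho/\sigma_j$ for $e^j=a^j$ and at least $\sigma_j$ for $e^j=b^j$, and one of these numbers is at least $\sqrt\rho$.

Multiplying the inequalities (4.1) and using (4.2), we conclude that
$$\kappa\ge\frac{r_N}{r_1}\ge\rho\cdot\rho^{(N-2)/2}=\rho^{N/2}.$$

(b) Fix $\varepsilon>0$ and put $H=\ln\rho$. Choose $\alpha,\beta>0$ so that $\tilde\tau(t)=(\alpha+\beta t)^{-2}$ satisfies $\tilde\tau(0)=\rho e^\varepsilon$ and $\tilde\tau(1)=e^{-\varepsilon}$. The mean value of $\tilde\tau$ on $[t,s]$ equals $\sqrt{\tilde\tau(t)\tilde\tau(s)}$. Define $0<t_1<t_2<1$ by $\tilde\tau(t_1)=\rho$ and $\tilde\tau(t_2)=1$.

Let $\tau$ be the $1$-periodic function equal to $\rho$ on $[0,t_1)$, to $\tilde\tau$ on $[t_1,t_2)$, and to $1$ on $[t_2,1)$. These intervals and their translates divide $[0,N)$ into $3N$ pieces. Let $\iota(t)\in\{0,\dots,3N-1\}$ be the index, counted from the left, of the piece containing $t$. Set
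$$\ell(t)=\int_0^t\tau,\qquad\nu(t)=\ln\tau(t)\in[0,H],\qquad A(t)=H\lfloor t\rfloor+4\varepsilon\,\iota(t).$$
For $0\le t<s<N$, let $\mu(t,s)$ be the mean value of $\tau$ on $[t,s]$, and put $d(t,s)=2\ln\mu(t,s)-\nu(t)-\nu(s)$. We claim that
$$|d(t,s)|\le A(s)-A(t).\tag{4.3}$$

CASE 1: $\lfloor s\rfloor=\lfloor t\rfloor$. If $t$ and $s$ lie in the same piece, then $d=0$. Otherwise $|d|\le4\varepsilon$, because $|\ln\tau-\ln\tilde\tau|\le\varepsilon$ on $[0,1)$.

CASE 2: $\lfloor s\rfloor=\lfloor t\rfloor+1=:k$. The number $\mu(t,s)$ lies between $\mu(t,k)$ and $\mu(k,s)$, where we set $\mu(k,k)=\rho$. Since $\nu(k-)=0$ and $\nu(k)=H$, Case 1 gives
$$|2\ln\mu(t,k)-\nu(t)|\le4\varepsilon,\qquad|2\ln\mu(k,s)-H-\nu(s)|\le4\varepsilon.$$
Hence $|d|\le H+4\varepsilon$.

CASE 3: $\lfloor s\rfloor\ge\lfloor t\rfloor+2$. Here $|d|\le2H$, since $\ln\mu$ and $\nu$ take values in $[0,H]$.

This proves (4.3). For
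$$r=e^{(\nu+A)/2},\qquad\lambda=e^{(\nu-A)/2},$$
inequality (4.3) says that $\lambda(s)r(t)\le\mu(t,s)\le\lambda(t)r(s)$ whenever $t<s$. This is exactly (2.7).

Put $J=[t_1,N-1+t_2]$. Let $\Delta$ be the closed convex hull of the points $(r(t)t,-\ell(t),r(t))$, $t\in J$, and let $f(x)=(x_1/x_3,x_2)$. Since $1\le r\le\rho^{N/2}e^{6N\varepsilon}$, the set $\Delta$ is compact, the denominators are positive on it, and $\kappa<\kappa_0$ for small $\varepsilon$.

The set $Y$ contains the graph of $-\ell$ over $J$. By Lemma 2.4 and continuity, it lies on or above that graph. As $(0,1)\in K$, the frontier $M$ consists of the $K$-minimal points of the graph.

Along the graph, $L_1=t-\ell(t)$ is nonincreasing and $L_2=\rho t-\ell(t)$ is nondecreasing. Thus the point over $t$ fails to be minimal exactly when, within $J$, one has $\tau=1$ immediately to the left of $t$ or $\tau=\rho$ immediately to its right. It follows that $M$ is the graph of $-\ell$ over
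$$\bigcup_{k=0}^{N-1}[k+t_1,k+t_2].$$
By Lemma 2.2, $E$ is closed and has exactly $N$ components. □

## 5. Conclusions and Topics for Further Investigations

For linear fractional criteria on a compact convex set, and for every ordering cone admitted in [13], a closed efficient solution set has finitely many components and a locally connected image. For two criteria, closedness always implies connectedness precisely when the cone is lexicographic. For the other planar cones, the number of components of a closed efficient solution set obeys a sharp logarithmic bound in $\kappa$.

For $m\ge3$, our finiteness proof uses compactness and gives no numerical bound outside the cases of Theorem 4.1. The following questions remain open.

**Question 1.** *For $m\ge3$, is the number of components of a closed set $E$ bounded in terms of $K$ and $\kappa$ alone? Is it $O((1+\ln\kappa)^{m-1})$ for fixed $K$?*

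**Question 2.** *For which cones in dimension $m\ge3$ does closedness of $E$ always imply connectedness?*

**Question 3.** *Which locally connected compact spaces are homeomorphic to efficient frontiers of (2.1)?*
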